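# Optimal Multisection Bounds Determine a Generic Analytic Function up to Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an enclosure $[L,U]$ of the derivative of a univariate function $f$, the optimal multisection with $n$ cutting points yields a lower bound $z_n$ for the global minimum. We ask whether these numbers determine $f$. We consider real analytic functions with $L<f'<U$ which take different values at the two endpoints and whose critical points satisfy a generic condition. If two such functions have the same $z_n$ for infinitely many $n$, then they coincide, together with their intervals, up to a translation and an explicit reflection. This fails for finitely many $n$, for $C^\infty$ functions, and for equal endpoint values.

**Key words:** Fatou coordinate, global optimization, inverse problem, kite, optimal lower bound, optimal multisection.

## 1. Introduction

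Let $f$ be minimized over $X=[a,b]$, and let $L<f'<U$ with $L<0<U$. Cutting $X$ at $n$ points and applying the linear boundary value form to each section gives a lower bound for the minimum $f^*$. Lagouanelle and Soubry [9] proved that there is a unique best choice of the points, the optimal $n$-kite. Its bound $z_n$ increases strictly to $f^*$, and the cutting points of consecutive optimal kites interlace.

The eigenvalues and nodes of a Sturm–Liouville problem follow the same pattern. This suggests an inverse problem:

$$\text{(Pb)}\qquad\text{given } L \text{ and } U,\text{ do the optimal bounds } z_n \text{ determine } f\,?$$

Neither the cutting points nor the interval $X$ are part of the data. One might expect the bounds of large index to describe $f$ only near its minimizer. We show that, within the class of generic analytic functions (Definition 1), *any infinite subsequence* of $(z_n)$ determines $f$ and $X$ up to translation and reflection. The number of local minima is arbitrary.

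Earlier work concerns the direct problem. For $L=-U$, Danilin [5] and Hansen, Jaumard and Lu [7] estimated the least number of points needed to certify a level $z$ by means of $\int dx/(f(x)-z)$. Estimates of this type in higher dimension are in [2]. In dynamics, Klimeš et al. [8] recover the invariants of a parabolic map from one orbit, whereas (Pb) supplies parameter values and no orbit. To our knowledge, (Pb) has not been considered.

Our method is to interpolate the number of sections as a function of the level $z$, and to follow this function *above* $f^*$, where no multisection exists. At the level of the lower endpoint it has a logarithmic singularity which reveals $f$. The main difficulty is to cross the levels of the other local minima, where analytic continuation is not always available.

We borrow two constructions from complex dynamics. One is the sewing of annuli used for complex rotation numbers by Buff and Goncharuk [3]. The other is that of Fatou coordinates with a parameter [12, 14]. The summability argument of Proposition 1 follows an idea of Christopher and Rousseau [4].

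Section 2 describes optimal kites as orbits, and Section 3 defines the interpolating function above $f^*$. The proofs are in Section 4. Section 5 gives consequences and counterexamples.

We use the following notation and classical results.

- $\mathcal P$ is the class of holomorphic maps $M$ such that $M(\zeta)-\zeta$ is bounded and $1$-periodic on the domain considered.
- An *Abel function* of a map $T$ is a solution of $\psi\circ T=\psi+1$.
- **(B)** (Blaschke.) A function which is holomorphic and $O(|w|)$ on $\operatorname{Re}w>R$, and has positive zeros $w_m\sim\gamma m$ with $\gamma>0$, vanishes identically.
- **(RS)** (Ramis–Sibuya theorem and Watson's lemma [11].) Let $h$ be holomorphic and bounded for small $|\tau|$ and $|\arg\tau|<\pi+\eta$. Suppose that $h(\tau e^{2\pi i})-h(\tau)=O(\exp(-\gamma|\tau|^{-1/2}))$ on the overlap, where $\eta,\gamma>0$. Then $h$ has an asymptotic expansion in powers of $\tau$, and $h\equiv0$ if this expansion is zero.
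- **(F)** (Fatou coordinates [12, 14].) Let $\Omega$ be a strip of slope $1$ and width at least $10$, centered at $0$. Let $G$ be holomorphic on $\Omega$, with $|G(Z)-Z-1|$ and $|G'-1|$ less than $1/100$. Then $G$ has a univalent Abel function $\Phi$ on $\Omega$, with $\Phi(0)=0$, which induces an isomorphism $\Omega/G\to\mathbb C/\mathbb Z$. It depends holomorphically on parameters when $G$ does. (One interpolates linearly between the central line and its image, and applies [1].)

## 2. Kites and Cutting Maps

### 2.1. THE CUTTING MAP

Put $P(x)=x-f(x)/L$, $Q(x)=x-f(x)/U$ and $\kappa=1/U-1/L$. Then $P'>0$, $Q'>0$ and $P-Q=\kappa f$. The lower bound given by the linear boundary value form on $[u,v]$ is $(P(u)-Q(v))/\kappa$. It equals $z$ exactly when $v=T_z(u)$, where the increasing *cutting map* $T_z$ is defined by

$$Q(T_z(x))=P(x)-\kappa z .$$

The optimal $n$-kite is the only one whose $n+1$ sections have equal bounds ([9, Theorems 4 and 5], and [15] for $n=1$). Hence $z_n$ is characterized by

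$$T_{z_n}^{\,n+1}(a)=b. \tag{1}$$

Since $Q(T_z(x))-Q(x)=\kappa(f(x)-z)$, the fixed points of $T_z$ are the solutions of $f(p)=z$. The multiplier at such a point is

$$\lambda=T_z'(p)=\frac{1-f'(p)/L}{1-f'(p)/U}. \tag{2}$$

It determines $f'(p)$, and $\log\lambda$ has the sign of $f'(p)$.

### 2.2. MIRROR IMAGES AND GENERIC FUNCTIONS

Let $x^\dagger=(1/L+1/U)f(x)-x$. This is a decreasing function of $x$, being a convex combination of $-P$ and $-Q$. The *mirror image* of $f$ is defined by $f^\dagger(x^\dagger)=f(x)$. When $L=-U$ it is simply $f(-x)$.

We have $P^\dagger(x^\dagger)=-Q(x)$ and $Q^\dagger(x^\dagger)=-P(x)$. Thus the slopes of $f^\dagger$ lie in $]L,U[$, and $x\mapsto x^\dagger$ conjugates $T_z^{-1}$ to $T_z^\dagger$ while exchanging the endpoints. By (1), $f^\dagger$ has the same optimal bounds as $f$. So does every *translate* $f(\cdot-t)$.

DEFINITION 1. Let $f_\partial=\min\{f(a),f(b)\}$. The function $f$ is *generic* if

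1. it is real analytic near $X$, and $L<f'<U$ on $X$;
2. $f(a)\ne f(b)$;
3. the critical points $c\in X$ with $f(c)\le f_\partial$ are nondegenerate, and their values are pairwise distinct and different from $f_\partial$.

Conditions 2 and 3 are open and dense, for the $C^2$ topology, among functions satisfying condition 1. The mirror image of a generic function is generic.

## 3. Chains and the Passage Function

### 3.1. CHAINS

A *chain* is given by numbers $\nu_1,\dots,\nu_k$ with negative imaginary parts, $k\ge2$, and by increasing analytic diffeomorphisms $M_1,\dots,M_{k-1}$ of $\mathbb R$ belonging to $\mathcal P$. Its $j$-th *link* is the strip $\operatorname{Im}\nu_j\le\operatorname{Im}\zeta\le0$, except that the first link is prolonged upwards and the last one downwards into half-planes.

For $s\in\mathbb R$, sew the point $\nu_j+s$ of link $j$ to the point $M_j(s)$ of link $j+1$, and divide by the unit translation. The result is a sphere with two punctures, so it is isomorphic to $\mathbb C/\mathbb Z$. Lifting the isomorphism gives maps $W_j\in\mathcal P$ on the links such that

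$$W_{j+1}(M_j(s))=W_j(\nu_j+s).$$

Any family in $\mathcal P$ with this property is called a *coordinate*. Two coordinates differ by a bounded holomorphic function on the punctured sphere, hence by a constant. The *length* of the chain,

$$W_k(\nu_k)-W_1(0),$$

is therefore well defined. Moving a seam slightly, within a strip where its transition map $M_j$ is univalent, changes neither the surface nor the length.

### 3.2. THE PASSAGE FUNCTION

Let $f$ be generic and let $z\in\,]f^*,f_\partial[$ be a noncritical value. The fixed points $p_1<\dots<p_k$ of $T_z$ have multipliers $\lambda_j\neq1$.

By Koenigs' theorem [13] there is an analytic $\phi_j$ with $\phi_j\circ T_z=\lambda_j\phi_j$ and $\phi_j'(p_j)=1$. By iteration it extends to an increasing function on the two intervals adjacent to $p_j$, up to the next fixed point, or up to and including an endpoint of $X$. It depends analytically on $z$.

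Choose base points $x_j^-<p_j<x_j^+$ in these intervals, with $x_1^-=a$ and $x_k^+=b$. Put

$$\psi_j^\pm=\frac{\log\big(\phi_j/\phi_j(x_j^\pm)\big)}{\log\lambda_j},\qquad
\nu_j=\frac{\log\big|\phi_j(x_j^+)/\phi_j(x_j^-)\big|}{\log\lambda_j}-\frac{i\pi}{|\log\lambda_j|}. \tag{3}$$

Here $\psi_j^-$ and $\psi_j^+$ are real Abel functions on the left and on the right of $p_j$. Let $M_j=\psi_{j+1}^-\circ(\psi_j^+)^{-1}$.

DEFINITION 2. The *passage function* $N(z)$ is the length of this chain.

Changing the intermediate base points only translates the links, so $N$ does not depend on them. Passing to $f^\dagger$ reverses the order of the links and replaces $\zeta$ by $\nu_j-\zeta$ and $W_j$ by $-W_j$. Hence **$f$ and $f^\dagger$ have the same passage function.**

In what follows, a transition map between two Abel functions is defined near an interval $[x,T_z(x)]$ and then extended so as to commute with the unit translation.

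## 4. Theoretical Results

LEMMA 1. *Fix a chain, and a closed strip around $\mathbb R$ on which all the $M_i$ are univalent. There is $\varepsilon>0$ with the following properties.*

(1) *The coordinate and the length remain defined when the $\nu_i$, and the $M_i\in\mathcal P$ on this strip, undergo complex perturbations smaller than $\varepsilon$. They depend holomorphically on the data.*

(2) *For one index $j$ with $1<j<k$, we may moreover let $\nu_j$ range over the half-plane $\operatorname{Im}\nu_j<\varepsilon$. The length minus $\nu_j$ is then uniformly bounded and $1$-periodic in $\nu_j$. When $\nu_j$ and the transition maps are real, link $j$ may be deleted, the new transition map being $M_j(M_{j-1}(s)-\nu_j)$.*

*Proof.* Take $\varepsilon\ll\eta\ll1$. Cut link $j$ along $\operatorname{Im}\zeta=\eta$ and $\operatorname{Im}\zeta=\operatorname{Im}\nu_j-\eta$, and cut its neighbours along the corresponding curves. For the other seams use $\nu_i+\mathbb R$ and $M_i(\mathbb R)$. Modulo $1$ the pieces are annuli or punctured discs, and they can be sewn as before.

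If the data depend holomorphically on parameters, the slightly enlarged pieces glue to a holomorphic family of spheres. Such a family is locally trivial [6]. So the $W_i$, normalized by $W_1(0)=0$, are holomorphic in the parameters.

Adding $1$ to $\nu_j$ adds $1$ to all the later $W_i$, which gives the periodicity. To prove the bound we may thus assume $0\le\operatorname{Re}\nu_j\le1$.

Each piece has a collar of fixed width on which $W_i$ is still injective modulo $1$. Koebe's quarter theorem then bounds $W_i'$ uniformly on the piece. On link $j$ the bounded periodic function $W_j'-1$ has mean zero, so it decays exponentially with the distance to the edges. The two points defining the length are joined by a path consisting of a vertical segment across link $j$ and of arcs of bounded length. Integration along this path gives the bound. By Schwarz's lemma, the length is then also continuous in the $M_i$ for the uniform norm.

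The last assertion follows by eliminating $W_j$ from the two equations in which it occurs. ∎

We next attach a link to a local minimum. Let $S$ denote a sector $\{|w|>R,\ |\arg w|<2\pi/3\}$, where $R$ is increased whenever necessary. We write $\tau=w^{-2}$, and negative $\tau$ will always correspond to $\arg w=-\pi/2$.

LEMMA 2. *Let $f$ be analytic, let $c\in\,]a,b[$ satisfy $f'(c)=0<f''(c)$, and put $z=f(c)-\tau$. Let $J^-\ni x^-$ and $J^+\ni x^+$ be compact intervals in the two components of $\{x\in X: f(x)>f(c)\}$ adjacent to $c$. There are a function $\nu(w)$ and Abel functions $\psi_w^\pm$ of $T_z$ near $J^\pm$, all holomorphic in $w\in S$, such that $\psi^\pm_w(x^\pm)=0$ and:*

(1) *As $w\to\infty$, the $\psi_w^\pm$ converge near $J^\pm$ to real Abel functions with positive derivative.*

(2) *For $\tau>0$ these objects are real, and $\nu+\psi_w^+(T_z^m(x))=\psi_w^-(x)+m$ whenever $x\in J^-$ and $T_z^m(x)\in J^+$.*

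(3) *$\nu\sim Cw$ with $C>0$, and $\operatorname{Im}\nu\le0$ for $-\pi/2\le\arg w\le0$.*

(4) *For $\tau<0$, consider the chain formed by the two fixed points near $c$, with outer base points $x^\pm$. It has a coordinate such that $W_1\circ\psi_1^-=\psi_w^-$ and $W_2(\nu_2+\psi_2^+)=\nu+\psi_w^+$.*

(5) *For $\tau<0$ we have $\operatorname{Im}\nu=\operatorname{Im}(\nu_1+\nu_2)+O(e^{-\gamma|w|})$ with some $\gamma>0$.*

*Proof.* In an increasing local coordinate $y$ with $f-f(c)=y^2$, we have

$$T_z(y)=y+(y^2+\tau)\,\theta(y,\tau),\qquad \theta_0:=\theta(0,0)=\kappa\sqrt{f''(c)/2}>0. \tag{4}$$

Put $y=w^{-1}\tan(\theta_0Z/w)$. The poles of this function are the odd multiples of $\rho=\pi w/(2\theta_0)$. At distance $\Delta$ from them, $y=O(|w|^{-1}+\Delta^{-1})$. Since $dZ=dy/(\theta_0(y^2+\tau))$, the map $T_z$ lifts, for large $\Delta$, to

$$G(Z)=Z+\frac{\theta}{\theta_0}\int_0^1\frac{ds}{1+2sy\theta+s^2(y^2+\tau)\theta^2}=Z+1+O(|w|^{-1}+\Delta^{-1}).$$

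Let $\omega=e^{i\pi/4}$ and fix a large $r$. For $-2\pi/3<\arg w<\pi/6$, the strip

$$\Omega=\{Z: |\operatorname{Re}(\omega Z)|<\operatorname{Re}(\omega\rho)-r\}$$

has width comparable to $|w|$ and stays at distance at least $r$ from the poles. So (F) provides $\Phi$. Koebe's distortion theorem, applied to $\Phi(G(Z))-\Phi(Z)=1$, gives, away from the boundary,

$$\Phi'(Z)=1+O\big(1/\operatorname{dist}(Z,\partial\Omega)\big). \tag{5}$$

*Proof of* (1). At $Z=-\rho+u$ we have $y\to-1/(\theta_0u)$ as $w\to\infty$. Thus large positive $u$ describes the left side of $c$. By (5), the functions $\Phi(-\rho+u)-\Phi(-\rho+3r)$ form a normal family on $\operatorname{Re}(\omega u)>2r$.

Any limit $\Psi$ is a univalent Abel function of the limit map $G_0$, and $\Psi'(u)\to1$ as $u\to+\infty$. Hence $\Psi(u)-\Psi(u')=\lim_m\big(G_0^m(u)-G_0^m(u')\big)$ for real $u,u'$. The limit $\Psi$ is therefore unique, real and increasing. The right side is treated in the same way with $Z=\rho-u$.

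Transport $\Phi$ to $J^\pm$ by a fixed number of iterations. Subtract its values at $x^\pm$ to obtain $\psi_w^\pm$, and let $\nu$ be the value at $x^+$ minus the value at $x^-$.

*Proof of* (2). For $w>0$ the real orbit crosses $\Omega$ along the real axis, which gives the identity. The symmetric region $|\operatorname{Re}Z|<|\operatorname{Im}Z|+\rho-\sqrt2\,r$ contains $\Omega$ and stays at distance at least $r$ from the poles. Each orbit crosses it in a single run of consecutive points, and this run meets $\Omega$. So $\Phi$ extends to the region and uniformizes its quotient by $G$. The function $\Phi^*(Z)=\overline{\Phi(\bar Z)}$ does the same, whence $\Phi^*=\Phi$. Schwarz reflection now extends $\nu$ and $\psi_w^\pm$ to all of $S$.

*Proof of* (3). Integrating (5) from $-\rho+3r$ to $\rho-3r$ gives $\nu=Cw+O(\log|w|)$ with $C=\pi/\theta_0$. By Cauchy's estimate, $\nu'\to C$ for $|\arg w|\le\pi/2$. Integration along the circular arc from $|w|$ to $w$ gives $\operatorname{Im}\nu=(C+o(1))\operatorname{Im}w$.

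*Proof of* (4). Write $w=-i/\sigma$, so that $y=-\sigma\tanh(\theta_0\sigma Z)$. The real axis describes the interval between the fixed points $y=\mp\sigma$. The half-line $-\rho+u$, at height $\pi/(2\theta_0\sigma)$, describes the interval on their left.

The region $\Pi=\{\operatorname{Im}Z\ge0,\ \operatorname{Re}(\omega(Z+\rho))>r\}$ is forward invariant under $G$, and $y\to-\sigma$ along its orbits. Hence $\phi_1$ lifts to a holomorphic function on $\Pi$. This function has no zero, since $y$ omits $-\sigma$. It is asymptotic to a constant times $e^{-2\theta_0\sigma Z}$ as $\operatorname{Re}Z\to+\infty$. Thus $\psi_1^-$ continues from the half-line to an Abel function $\chi$ on $\Pi$, with

$$\chi(Z)=\frac{2\theta_0\sigma}{|\log\lambda_1|}\,Z+\text{const}+o(1)\qquad(\operatorname{Re}Z\to+\infty).$$

Comparison with (3) shows that $\chi=\nu_1+\psi_1^+$ on the real axis.

The real axis divides $\Omega/G$ into two punctured discs. On the upper one, $e^{2\pi i\chi}$ tends to $0$ at the puncture and maps the boundary bijectively onto a circle centered at $0$. By the argument principle, $\chi$ identifies this half of $\Omega/G$ with link 1 modulo $1$. Backward iteration identifies the lower half with link 2. So $\Phi$, less a constant, is the required coordinate.

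*Proof of* (5). For $\tau<0$ the map $G$ is real, so $\Phi^*\circ\Phi^{-1}(\zeta)-\zeta$ is $1$-periodic. By the estimate for $\Phi'$, it is holomorphic and $O(|w|)$ on a strip around $\mathbb R$ of width comparable to $|w|$. It vanishes at $0$. Its Fourier series shows that it is $O(e^{-\gamma|w|})$ at bounded distance from $\mathbb R$.

On the seam $\Phi(\mathbb R\cap\Omega)$ this function equals $-2i\operatorname{Im}\zeta$, so the seam is horizontal up to $O(e^{-\gamma|w|})$. The maximum principle, applied to the bounded harmonic functions $\operatorname{Im}(W_j(\zeta)-\zeta)$ on the two half-planes, gives the estimate. ∎

*Remark.* At a nondegenerate local maximum, $T_z^{-1}$ has the form (4) with $-\tau$ in place of $\tau$ and a positive $\theta_0$. The proof applies to this map. Evaluate the resulting objects at $(\bar x,-\bar\tau)$ and compose them with $\zeta\mapsto-\bar\zeta$, which turns chains of $T_z^{-1}$ into chains of $T_z$. We obtain $\psi^\pm$ and $\nu$ for $T_z$, holomorphic for small $\tau\ne0$ with $\operatorname{Im}\tau\ge0$, and with $\operatorname{Im}\nu\le0$. Property (1) holds with negative derivatives, (2) holds for $\tau<0$, and (4) holds for $\tau>0$. Moreover $\nu\sim-iCw$ as $\tau\downarrow0$.

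PROPOSITION 1. *The function $\nu$ of Lemma 2 has an asymptotic expansion $Cw+c_0+c_1w^{-1}+\cdots$ as $w\to+\infty$. Two such functions $\nu,\tilde\nu$ with the same expansion are equal. In particular, they are equal if they agree along a sequence $w\to+\infty$.*

*Proof.* Let $\Lambda(y)$ be the expression (2) at the point with coordinate $y$. Then $\log\Lambda$ has a simple zero at $0$. For $w=-i/\sigma$, parts (2) and (5) of Lemma 2 give

$$\nu(w)-\nu(-w)=2i\operatorname{Im}\nu(w)=-2\pi i\Big(\frac1{\log\Lambda(\sigma)}-\frac1{\log\Lambda(-\sigma)}\Big)+O(e^{-\gamma|w|}).$$

The main term is odd in $\sigma$ and has a simple pole. It can thus be written $2wA(\tau)$ with $A$ holomorphic at $0$.

Put $B=\nu-wA(\tau)$. The function $B(w)-B(-w)$ is $O(|w|)$ on $|\arg w+\pi/2|<\pi/6$ and exponentially small on the bisector. By the Phragmén–Lindelöf principle it is exponentially small on smaller sectors. Hence (RS) applies to $\tau B$ and to $\tau(B-\tilde B)$.

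So $B$ has an expansion in even powers of $w$, while $wA$ contributes the odd powers. Equal expansions give $A=\tilde A$ and, by (RS), $B=\tilde B$. Finally, a function with a nonzero expansion has no large positive zeros. ∎

### BEHAVIOUR OF $N$ NEAR A GIVEN LEVEL

Let $f$ be generic and $f^*<z_0\le f_\partial$. A critical point at level $z_0$ is *inner* if it lies between two simple zeros of $f-z_0$, and *outer* otherwise. A local maximum is always inner, since $f(a)$ and $f(b)$ exceed its value.

PROPOSITION 2. *Put $z=z_0-\tau$ with $\tau$ small.*

(a) *If $z_0<f_\partial$ is not a critical value, then $N$ is holomorphic at $z_0$.*

(b) *At the level of an inner critical point, the restrictions of $N$ to $\tau>0$ and to $\tau<0$ continue each other through $\operatorname{Im}\tau>0$. For a maximum, $N\sim-iCw$ as $\tau\downarrow0$. For a minimum, $N=F_w(\nu(w))$ for both signs of $\tau$, with $F_w\in\mathcal P$ on a fixed half-plane $\operatorname{Im}\zeta<\varepsilon$.*

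(c) *At the level of an outer minimum, $N=F_w(\nu(w))$ for $\tau>0$, with $F_w\in\mathcal P$ univalent on a fixed strip around $\mathbb R$. For $\tau<0$,*

$$N=V_2(\nu(w))-V_1(0), \tag{6}$$

*where $V_1\in\mathcal P$ on the closed region above $F_w(\mathbb R)$ and $V_2\in\mathcal P$ on the closed lower half-plane are any maps with $V_1\circ F_w=V_2$ on $\mathbb R$.*

(d) *If $z_0=f_\partial=f(b)$, then $N=F_\tau(\nu(\tau))$ for $\tau>0$. Here $F_\tau\in\mathcal P$ is univalent on a fixed strip around $\mathbb R$ and holomorphic in $\tau$ at $0$, and*

$$\nu(\tau)=\frac{\log\tau}{\log\lambda(z)}+\beta(\tau), \tag{7}$$

*where $\lambda(z)$ is the multiplier of the fixed point near $b$ and $\beta$ is real analytic at $0$.*

*For the minima in* (b) *and* (c), *$\nu$ is given by Lemma 2. The map $F_w$ is holomorphic in $w\in S$ and converges near $\mathbb R$ to a map $F_\infty$ as $w\to\infty$. In* (c), *$F_\infty$ is univalent.*

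*Proof.* (a) This is Lemma 1(1).

(b) Take the links of the simple zeros of $f-z_0$, whose data are holomorphic at $\tau=0$. Insert at the critical point one more link, with the data $(\psi^-,\nu,\psi^+)$ of Lemma 2 or of the Remark. By Lemma 1(2), the length of this chain is holomorphic for small $\tau\neq0$ with $\operatorname{Im}\tau\ge0$, and it equals $\nu+O(1)$.

For real $\tau$ this length is $N$. Indeed, on the side where there is no fixed point near the critical point, the extra link can be deleted, and Lemma 2(2) shows that the correct transition map results. On the other side, Lemma 2(4) identifies the extra link with the two links of the nearby fixed points, sewn together.

For a minimum, let $F_w(\zeta)$ be the length obtained when $\nu$ is replaced by $\zeta$. Its properties follow from Lemma 1 and Lemma 2(1).

(c) After passing to the mirror image, assume that the minimum $c$ lies to the right of the simple zeros $p_1,\dots,p_k$. Form the chain of these zeros only, with last base point $x^-\in\,]p_k,c[$. Its coordinate, normalized by $W_1(0)=0$, is holomorphic at $\tau=0$. Let $K=W_k(\nu_k+\psi_k^+)$, which is an Abel function on the right of $p_k$.

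Apply Lemma 2 with $x^+=b$, and put $F_w=K\circ(\psi_w^-)^{-1}$. For $\tau>0$, Lemma 2(2) gives $N=K(b)=F_w(\nu)$.

For $\tau<0$ the full chain has two more links. By Lemma 2(4), they may be replaced by a single lower half-plane in which $b$ is represented by $\nu$. The maps $W_1,\dots,W_k$ identify the rest of the chain with the region above $F_w(\mathbb R)$, in which $a$ is represented by $0$. The two parts are sewn by $F_w$, and (6) is the length of the result.

(d) Let $\phi$ be the Koenigs function of the fixed point near $b$. Since $f'(b)\ne0$, the value $\phi(b)$ has a simple zero at $\tau=0$.

If $f'(b)>0$, this fixed point is $p_k$. The coordinate does not depend on $\nu_k$, and all the other data are holomorphic at $\tau=0$. Take $\nu=\operatorname{Re}\nu_k$ and $F_\tau(\zeta)=W_k(\zeta-i\pi/\log\lambda)-W_1(0)$.

If $f'(b)<0$, the fixed point lies outside $X$ for $\tau>0$. Define $K$ as in (c), and let $\psi=\log(\phi/\phi(x^-))/\log\lambda$. Take $\nu=\psi(b)$ and $F_\tau=K\circ\psi^{-1}$. ∎

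In case (c) we do not claim that $N$ continues analytically across the level. The next result shows that its values on one side nevertheless determine those on the other. A tilde marks the objects attached to a second function $\tilde f$.

PROPOSITION 3. *Let $f,\tilde f$ be generic with the same minimum $f^*$, and let $f^*<z_0<\min\{f_\partial,\tilde f_\partial\}$. If $N=\tilde N$ just below $z_0$, then $N=\tilde N$ just above $z_0$.*

*Proof.* If both functions are in case (a) or (b), this is analytic continuation. So assume that $f$ is in case (c). Then $\tilde N=N\sim Cw$ as $\tau\downarrow0$. By Proposition 2, $\tilde f$ must have an inner or outer minimum at level $z_0$, and

$$F_w(\nu(w))=\tilde F_w(\tilde\nu(w))\qquad\text{for large } w>0. \tag{8}$$

*Step 1.* For large integers $m$, choose $w_m>0$ with $\tilde\nu(w_m)=m$. Then $w_m\sim m/\tilde C$, and (8) gives

$$F_{w_m}(\nu(w_m)-m)=\tilde F_{w_m}(0).$$

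The real numbers $\nu(w_m)-m$ are therefore bounded, and a limit point $d_0$ of them satisfies $F_\infty(d_0)=\tilde F_\infty(0)$. Since $F_w$ is univalent on a fixed strip, $d(w)=F_w^{-1}(\tilde F_w(0))$ is holomorphic on $S$ and tends to the real number $d_0$.

The function $\nu-\tilde\nu-d$ is $O(|w|)$ and vanishes at the $w_m$. By (B),

$$\nu=\tilde\nu+d\quad\text{on } S.$$

*Step 2.* Fix $s\in\mathbb R$. The bounded function $\tilde F_w(s)-F_w(s+d(w))$ vanishes at the positive $w$ with $\tilde\nu(w)\in s+\mathbb Z$, by (8). By (B) it vanishes on $S$. Hence, near $\mathbb R$,

$$\tilde F_w(\zeta)=F_w(\zeta+d(w)).$$

*Step 3.* Let $\tau<0$. Suppose first that the minimum of $\tilde f$ is outer. The two sewings in (6) then differ only by the translation $d$ of the lower piece, which takes $\tilde\nu$ to $\nu$, and by a small displacement of the seam. So $N=\tilde N$.

Suppose next that it is inner. Then $F_w=\tilde F_w(\cdot-d)$ extends to the closed lower half-plane as a map in $\mathcal P$. We may take $V_1=\mathrm{id}$ and $V_2=F_w$ in (6), and we get $N=F_w(\nu)=\tilde F_w(\tilde\nu)=\tilde N$. ∎

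We can now answer (Pb).

(MAIN) THEOREM. *Fix $L<0<U$. Let $f$ on $[a,b]$ and $\tilde f$ on $[\tilde a,\tilde b]$ both be generic. If $z_n(f)=z_n(\tilde f)$ for infinitely many $n$, then $\tilde f$, with its interval, is a translate of $f$ or of $f^\dagger$.*

*Proof.* The two functions have the same minimum $f^*=\lim z_n$. Put $\tau_n=f^*-z_n$ for the common indices $n$.

*Step 1: the lowest level.* If the minimizer of $f$ is interior, apply Lemma 2 to it with $x^-=a$ and $x^+=b$. If it is an endpoint, we may assume that it is $b$. We then put $\nu=\log(\phi(b)/\phi(a))/\log\lambda$, where $\phi$ is the Koenigs function of the fixed point near $b$. This $\nu$ has the form (7).

In both cases (1) gives $\nu=n+1$ at $\tau=\tau_n$. Thus $n$ is of order $\tau_n^{-1/2}$ in the first case and of order $|\log\tau_n|$ in the second. The two functions are therefore in the same case. In the endpoint case we go directly to Step 3, with $z_0=f^*$ and $d=0$.

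*Step 2: raising the level.* In the interior case, Proposition 1 gives $\nu=\tilde\nu$ on $S$. By Lemma 2(4), $N=\tilde N$ just above $f^*$. There are finitely many critical values, so Propositions 2(a) and 3 carry this equality up to $z_0=\min\{f_\partial,\tilde f_\partial\}$.

After exchanging the functions and taking a mirror image if necessary, $z_0=f(b)$. By Proposition 2(d), $|N|$ is of order $|\log\tau|$ as $\tau=z_0-z\downarrow0$. In cases (a), (b) and (c), $|\tilde N|$ would be bounded or of order $\tau^{-1/2}$. Hence $\tilde f_\partial=z_0$, and we may assume $\tilde f(\tilde b)=z_0$.

We now have $F_\tau(\nu)=\tilde F_\tau(\tilde\nu)$, with $\nu$ and $\tilde\nu$ of the form (7). Choose a sequence $\tau\downarrow0$ along which $\tilde\nu$ is an integer. As in Step 1 of Proposition 3, $\nu-\tilde\nu=d$ along this sequence, where $d(\tau)=F_\tau^{-1}(\tilde F_\tau(0))$. This time $d$ is holomorphic at $\tau=0$.

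*Step 3: recovering the function.* In both cases we have, along a sequence $\tau\downarrow0$,

$$\Big(\frac1{\log\lambda}-\frac1{\log\tilde\lambda}\Big)\log\tau=d-\beta+\tilde\beta .$$

The bracket and the right side are holomorphic at $0$. No meromorphic germ agrees with $\log\tau$ along such a sequence, so $\lambda(z)=\tilde\lambda(z)$ near $z_0$.

Let $p(z)$ and $\tilde p(z)$ be the local inverses of $f$ at $b$ and of $\tilde f$ at $\tilde b$. By (2), $f'(p(z))=\tilde f'(\tilde p(z))$, that is, $p'=\tilde p'$. After a translation, $b=\tilde b$ and $f=\tilde f$ near $b$. By analyticity they agree on the shorter of the two intervals, say $[\tilde a,b]$.

Finally, for a common index $n$, (1) gives $T_{z_n}^{n+1}(\tilde a)=b=T_{z_n}^{n+1}(a)$. Hence $a=\tilde a$. ∎

## 5. Applications

### 5.1. TWO CONSEQUENCES

COROLLARY 1. *If $L+U\ne0$, two generic functions on the same interval which share infinitely many optimal bounds $z_n$, index by index, are equal.*

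*Proof.* The interval of $f^\dagger$ has length $b-a-(1/L+1/U)(f(b)-f(a))\neq b-a$. ∎

COROLLARY 2. *Let $f$ be generic with an interior minimizer $x^*$. Then $z_n$ has a complete asymptotic expansion*

$$z_n\sim f^*-\frac{2\pi^2}{\kappa^2f''(x^*)\,n^2}+\sum_{j\ge3}\frac{\gamma_j}{n^j}.$$

*This series determines $f$ among generic functions, up to translation and mirror image.*

*Proof.* We have $z_n=f^*-w_n^{-2}$ with $\nu(w_n)=n+1$. Inverting the expansion of Proposition 1 gives that of $z_n$, and each of the two series determines the other.

A generic $\tilde f$ with the same series has an interior minimizer, since otherwise its bounds would converge geometrically. By Proposition 1, $\nu=\tilde\nu$. So the bounds agree for large $n$, and the Main Theorem applies. ∎

### 5.2. SHARPNESS

EXAMPLE 1 (*finitely many bounds*). Add to a generic $f$ a small polynomial which vanishes at $a$, at $b$, and at the cutting points of finitely many optimal kites. The sections of these kites keep their equal bounds, so the kites remain optimal. This gives a continuum of generic functions on $X$ with the same finitely many $z_n$.

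EXAMPLE 2 (*smooth functions*). Let $f$ be generic. After passing to the mirror image if necessary, choose $a'$ with $a<a'<x^*$. On $[a,a']$ the steps $T_{z_n}(x)-x$ are bounded below, so this interval contains a bounded number of cutting points of each kite. For fixed $k$, the point $T_{z_n}^k(a)$ is monotone in $n$.

The cutting points of all the kites thus have finitely many accumulation points in $[a,a']$, and they miss an open interval. A small $C^\infty$ perturbation supported there changes no $z_n$.

EXAMPLE 3 (*equal endpoint values*). Let $L=-1$, $U=1$, $0<r<1$, and

$$f(x)=\arcsin(r\sin x),\qquad X=[t,t+2\pi],\qquad |t|<\pi/2 .$$

This profile is known from Law's exactly solvable vibrating cavity [10]. Here $P=x+f$ and $Q=x-f$, and the relation $\sin f=r\sin x$ becomes

$$\tan\frac P2=q\tan\frac Q2,\qquad q=\frac{1+r}{1-r}.$$

In the angle $Q/2$, the map $T_z$ is therefore the action on directions of $\operatorname{diag}(q^{-1/2},q^{1/2})$, followed by the rotation through $-z$. The product has determinant $1$ and trace $2\cos z/\sqrt{1-r^2}$.

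As $z$ decreases from $f^*=-\arcsin r$ to $-\pi/2$, this matrix is conjugate to a rotation whose angle increases from $0$ to $\pi/2$. When the angle is $\pi/(n+1)$, we have $T_z^{n+1}(x)=x+2\pi$ for *every* $x$. By (1),

$$z_n=-\arccos\Big(\sqrt{1-r^2}\,\cos\frac{\pi}{n+1}\Big)\qquad(n\ge1),$$

independently of $t$. These functions satisfy conditions 1 and 3 of Definition 1. Their endpoint value $f(t)$ varies strictly with $t$, so no two of them are related by translation or mirror image. Hence condition 2 cannot be dropped.

## 6. Conclusion

Among generic analytic functions, any infinite subsequence of the optimal multisection bounds determines the objective function and its interval, up to translation and mirror image. When the minimizer is interior, the asymptotic series of the bounds already suffices. Analyticity, distinct endpoint values and infinitely many bounds are each necessary. We do not know whether the condition on critical points can be removed. The theorem concerns uniqueness, and the stability of the reconstruction is not studied here.
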